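# The optimal convergence rate of gradient-based sampling for dimension reduction with Gaussian inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately an active subspace of a quantity of interest (QoI) with $N$ Gaussian inputs can be found from $k$ independent samples of its gradient. We select the $n$-dimensional subspace that minimizes the sum of unsquared distances to the samples. For standard Gaussian inputs and a $C^1$ QoI with gradient bounded by $L$, the expected $L^1$ projection error is at most $\sqrt{\pi/2}\,(2\epsilon_n+8Ln/k)$. Here $\epsilon_n$ is the least mean distance from the gradient to an $n$-dimensional subspace. The bound has no dependence on $N$, no logarithms and no spectral assumptions, and it extends to strongly log-concave inputs and to merely integrable gradients. For Gaussian inputs with $N\ge 32nk$, it is minimax optimal up to an absolute constant among all methods that use independent samples. The usual eigenvector method can have error of order $k^{-1/2}$ on problems where our bound is of order $k^{-1}$. A linear rate was asserted by Stoyanov and Webster for bounded QoIs, and we show that boundedness alone does not suffice.

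## Introduction

Models based on partial differential equations (PDEs) with uncertain coefficients often have thousands of random inputs and a single output of concern, the QoI. Monte Carlo sampling is insensitive to the number $N$ of inputs, but its error decays only like $k^{-1/2}$ in the number $k$ of solves. Polynomial approximations converge faster, but are practical only when few variables matter. An adjoint solve provides the entire gradient of the QoI. This suggests sampling gradients, fitting an *active* subspace of small dimension $n$ to them, and discarding the remaining directions.

Stoyanov and Webster [18] analyzed a method of this kind. Their main result [18, Theorem 3] concerns a QoI $Q$ with $|Q|\le M$. It asserts that the error in the expected value exceeds the tolerance by at most $M/(d_k+1)$ on average, where $d_k$ counts the samples not needed to build the subspace. This would be a linear rate, independent of $N$. As stated, the assertion is false, because a bounded function can change across a thin layer that every sample misses (§4.1). It remains to decide when a linear rate holds and how it depends on $n$.

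Most later work studies the active subspace method [5, 21], which uses the leading eigenvectors of an empirical version $H_k$ of $H=\mathbb E[\nabla Q\nabla Q^T]$. For Gaussian inputs, its mean-square error is at most the sum of the discarded eigenvalues of $H$ plus $2n\|H-H_k\|$. The last norm is of order $k^{-1/2}$, with constants governed by an intrinsic dimension [7, 8]. Sharper bounds for the squared residual are known under spectral decay or sub-Gaussian hypotheses [13, 15, 16]. However, even a remainder of order $1/k$ in the squared residual gives only $k^{-1/2}$ in the error. We show in §4.2 that the eigenvector method really suffers this loss.

Fitting a subspace by unsquared distances is a classical form of robust principal component analysis [4, 10]. For independent data of norm at most $L$, the best published dimension-free excess risk bound that we know is of order $Ln/\sqrt k$, up to logarithms [2]. Relative error guarantees are available for coresets [12, 17, 20]. These use sampling probabilities computed from the whole data set, which here would mean knowing every gradient in advance.

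Our main result, Theorem 3, shows that the unsquared fit converges linearly. For standard Gaussian inputs, $|\nabla Q|\le L$ and any $0<\gamma\le1$, its $L^1$ projection error $e_k$ satisfies
$$
\mathbb E\,e_k\le\sqrt{\frac\pi2}\left((1+\gamma)\epsilon_n+\frac{8Ln}{\gamma k}\right),
$$
where $\epsilon_n$ is the least mean distance from $\nabla Q$ to an $n$-dimensional subspace. For unbounded gradients, the last term is replaced by the largest integral of $|\nabla Q|$ over a set of probability $8n/(\gamma k)$. The proof rests on a deviation inequality that holds for every input density and for all subspaces at once (Theorem 2).

For Gaussian inputs and $N\ge32nk$, we prove a matching lower bound at every degree of integrability (Theorem 4). For bounded gradients, a positive tolerance and sufficiently large $N$, even an adaptive choice of the sample points improves the term $Ln/k$, $n\le k$, by at most a factor of order $\sqrt{\log 4k}$ (Theorem 5).

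In §1 we fix notation, and in §2 we relate the projection error to the gradient. The algorithm, its analysis and the lower bounds are in §3. In §4 we give two examples concerning the earlier methods.

## 1 Problem setting

Let $\boldsymbol y$ be a random vector with density $\rho$, supported in a closed convex set $\Gamma\subset\mathbb R^N$. Typically $\boldsymbol y$ parameterizes the coefficients of a PDE and $Q(\boldsymbol y)$ is a functional of the solution, but we use no such structure. Throughout, $Q$ is continuously differentiable on a neighborhood of $\Gamma$, and $Q,|\nabla Q|\in L^1_\rho$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms.

We measure how much of the gradient can lie in a set of small probability by
$$
\omega_Q(s)=\sup_{\mathbb P(\boldsymbol y\in A)\le s}\int_A|\nabla Q|\,\rho\,d\boldsymbol y=\min_{L\ge0}\Big\{Ls+\mathbb E\big(|\nabla Q|-L\big)_+\Big\},\qquad s>0. \tag{1.1}
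$$
The supremum is at most the minimum because $|\nabla Q|\le L+(|\nabla Q|-L)_+$. For $s<1$, equality holds when $L$ is an upper $s$-quantile of $|\nabla Q|$ and $A$ is a set of probability $s$ between $\{|\nabla Q|>L\}$ and $\{|\nabla Q|\ge L\}$. For $s\ge1$, take $L=0$ and $A=\Gamma$.

We always have $\omega_Q(s)\to0$ as $s\to0$, and Hölder's inequality gives
$$
\omega_Q(s)\le\|\nabla Q\|_{L^q_\rho}\,s^{1-1/q},\qquad 1<q\le\infty. \tag{1.2}
$$

### 1.1 Active and passive subspaces

Let $\Lambda\subset\mathbb R^N$ be a candidate active subspace, with orthogonal projector $P_\Lambda$ and passive complement $\Lambda^\perp$. Let $\boldsymbol y'$ be a conditionally independent copy of $\boldsymbol y$ given $P_\Lambda\boldsymbol y$. We define the *projection error* as
$$
e(\Lambda)=\mathbb E\,|Q(\boldsymbol y)-Q(\boldsymbol y')|.
$$
Put $\widehat Q(P_\Lambda\boldsymbol y)=\mathbb E[Q\mid P_\Lambda\boldsymbol y]$. Jensen's inequality and the triangle inequality give
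$$
\|Q-\widehat Q\circ P_\Lambda\|_{L^1_\rho}\le e(\Lambda)\le2\inf_F\|Q-F\circ P_\Lambda\|_{L^1_\rho}.
$$
Thus $e(\Lambda)$ is, within a factor of two, the error of the best model on $\Lambda$.

For standard Gaussian inputs one can instead freeze the passive variables. Draw $\boldsymbol z\sim\rho$ once and set
$$
\widehat Q_{\boldsymbol z}(\boldsymbol y^a)=Q(\boldsymbol y^a+P_{\Lambda^\perp}\boldsymbol z),\qquad \boldsymbol y^a\in\Lambda. \tag{1.3}
$$
Averaged over $\boldsymbol z$, the $L^1_\rho$ error of this model equals $e(\Lambda)$. Hence $e(\Lambda)$ also bounds its average error in $\mathbb E[Q]$, the statistic considered in [18]. That work freezes the passive variables at zero. We use a random point because samples from $\rho$ will almost never detect a bump at the origin when $N$ is large.

Finally, we define the *gradient residual* and its optimal value by
$$
R(\Lambda)=\mathbb E\operatorname{dist}(\nabla Q(\boldsymbol y),\Lambda),\qquad \epsilon_n=\epsilon_n(Q)=\min_{\dim\Lambda\le n}R(\Lambda).
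$$
The number $\epsilon_n$ plays the role of the tolerance. It constrains the gradient only on average.

## 2 The gradient and the error

We pass from the gradient to the error through the $L^1$ form of the subspace Poincaré inequality,
$$
e(\Lambda)\le\kappa\,R(\Lambda). \tag{2.1}
$$
The following sufficient conditions are classical.

**Theorem 1 (Gradient bound).** *Inequality (2.1) holds for all $Q$ and $\Lambda$ in each of these cases:*

1. *$\rho(\boldsymbol y)e^{|\boldsymbol y|^2/(2\beta^2)}$ is log-concave and $\kappa=\beta\sqrt{\pi/2}$;*
2. *$\rho$ is log-concave, $\Gamma$ has diameter $D$, and $\kappa=D$.*

**Proof.** Both hypotheses pass to the conditional laws given $P_\Lambda\boldsymbol y$. The gradient of $Q$ along $\Lambda^\perp$ has norm $\operatorname{dist}(\nabla Q,\Lambda)$. It therefore suffices to prove $\mathbb E|F(x)-F(x')|\le\kappa\,\mathbb E|\nabla F(x)|$ for locally Lipschitz $F$ and independent $x,x'$ with such a law.

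For the standard Gaussian law we use the Maurey–Pisier argument [14]. The vector $x_\theta=x\cos\theta+x'\sin\theta$ and its derivative $\dot x_\theta$ are independent standard Gaussians, so
$$
\mathbb E|F(x)-F(x')|\le\int_0^{\pi/2}\mathbb E|\langle\nabla F(x_\theta),\dot x_\theta\rangle|\,d\theta=\sqrt{\pi/2}\;\mathbb E|\nabla F|.
$$
By Caffarelli's theorem [3], every law in case 1 is the image of a standard Gaussian under a $\beta$-Lipschitz map. Composing $F$ with this map proves case 1.

In case 2, the isoperimetric inequality of Dyer and Frieze [6] states, in functional form, that $\mathbb E|F-\operatorname{median}F|\le(D/2)\,\mathbb E|\nabla F|$. The triangle inequality completes the proof. □

**Remark 1 (Dependence on the dimension).** Case 1 includes the standard Gaussian and its restrictions to convex sets, with $\kappa=\sqrt{\pi/2}$ for every $N$. For the uniform density on $[-1,1]^N$, case 2 gives only $\kappa=2\sqrt N$. For general log-concave densities, the Kannan–Lovász–Simonovits theorem [1] reduces (2.1) to a bound on conditional covariances, but these can be unbounded [19].

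## 3 The sampling approach and error analysis

**Algorithm 1 (Approximate the active subspace).** Fix integers $n,k\ge1$.

1. Draw independent $\boldsymbol y_1,\dots,\boldsymbol y_k\sim\rho$ and evaluate $\nabla Q(\boldsymbol y_i)$.
2. Return a subspace $\Lambda_k$ that minimizes
$$
R_k(\Lambda)=\frac1k\sum_{i=1}^k\operatorname{dist}(\nabla Q(\boldsymbol y_i),\Lambda)\qquad\text{subject to }\dim\Lambda\le n.
$$

A minimizer exists by compactness, and we choose it measurably. We write $e_k=e(\Lambda_k)$.

An $n$-dimensional subspace has $n(N-n)$ degrees of freedom. The key lemma shows that distances to such subspaces nevertheless fluctuate like a family with only $n$ parameters. Its left side is an exponential form of the offset Rademacher complexity of [11]. The proof replaces Euclidean norms by averages over Gaussian projections, a device used for coresets in [17, 20]. It also uses a special case of the contraction principle [9].

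**Lemma 1 (Distances to subspaces).** *Let $x_1,\dots,x_k\in\mathbb R^N$, and let $\sigma_1,\dots,\sigma_k$ be independent uniform signs. With the supremum taken over subspaces of all dimensions,*
$$
\mathbb E_\sigma\exp\sup_\Lambda\Big\{\sum_i\sigma_i\operatorname{dist}(x_i,\Lambda)-\frac\pi2\sum_i\operatorname{dist}(x_i,\Lambda)^2-\frac{\dim\Lambda}2\Big\}\le1. \tag{3.1}
$$

**Proof.** Put $z_i=\sqrt{\pi/2}\,x_i$, let $g$ be an independent standard Gaussian vector in $\mathbb R^N$, and define
$$
\Psi(v)=\sum_i\sigma_i|\langle v,z_i\rangle|-\sum_i\langle v,z_i\rangle^2-\tfrac12|v-g|^2,\qquad v\in\mathbb R^N.
$$
For $v=P_{\Lambda^\perp}g$ we have
$$
\mathbb E_g|\langle v,z_i\rangle|=\operatorname{dist}(x_i,\Lambda),\qquad \mathbb E_g\langle v,z_i\rangle^2=\tfrac\pi2\operatorname{dist}(x_i,\Lambda)^2,\qquad \mathbb E_g|v-g|^2=\dim\Lambda.
$$
The expression in braces in (3.1) is therefore $\mathbb E_g\Psi(P_{\Lambda^\perp}g)$, which is at most $\mathbb E_g\sup_v\Psi(v)$. By Jensen's inequality, the left side of (3.1) is at most $\mathbb E_{\sigma,g}\exp\sup_v\Psi(v)$.

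Next we remove the absolute values one at a time. Fix $g$ and all signs except $\sigma_i$, and write the function as $b(v)+\sigma_i|\langle v,z_i\rangle|$. With $m_\pm=\sup_v\{b(v)\pm\langle v,z_i\rangle\}$,
$$
\sup_v\{b(v)+|\langle v,z_i\rangle|\}=\max(m_+,m_-),\qquad \sup_v\{b(v)-|\langle v,z_i\rangle|\}\le\min(m_+,m_-).
$$
The average of the exponential over $\sigma_i$ is thus at most $(e^{m_+}+e^{m_-})/2$, which is its value without the absolute value. After $k$ such steps, $\Psi$ has been replaced by
$$
\Psi_0(v)=\sum_i\sigma_i\langle v,z_i\rangle-\langle v,Tv\rangle-\tfrac12|v-g|^2,\qquad T=\sum_iz_iz_i^T.
$$

The function $\Psi_0$ is quadratic, with the nonrandom Hessian $-(I+2T)$. Hence
$$
\exp\sup_v\Psi_0(v)=\frac{\det(I+2T)^{1/2}}{(2\pi)^{N/2}}\int_{\mathbb R^N}e^{\Psi_0(v)}dv.
$$
For fixed $v$, the inequality $\cosh s\le e^{s^2/2}$ and a Gaussian integral give
$$
\mathbb E_\sigma e^{\sum_i\sigma_i\langle v,z_i\rangle}\le e^{\langle v,Tv\rangle/2},\qquad \mathbb E_ge^{-|v-g|^2/2}=2^{-N/2}e^{-|v|^2/4}.
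$$
Consequently,
$$
\mathbb E_{\sigma,g}\exp\sup_v\Psi_0(v)\le\frac{\det(I+2T)^{1/2}}{(4\pi)^{N/2}}\int_{\mathbb R^N}e^{-\langle v,(I+2T)v\rangle/4}dv=1.\qquad\square
$$

We now show that a small sampled residual implies a small true residual, however the subspace was obtained.

**Theorem 2 (Probability of failure).** *Let $\rho$ be any density, let $0<\gamma\le1$ and $t>0$, and set*
$$
\Delta=\sup_{\dim\Lambda\le n}\{R(\Lambda)-(1+\gamma)R_k(\Lambda)\}.
$$
*Then*
$$
\mathbb E\Delta\le\omega_Q\Big(\frac{8n}{\gamma k}\Big),\qquad \mathbb P\Big[\Delta>\omega_Q\Big(\frac{8(n+2t)}{\gamma k}\Big)\Big]\le e^{-t}. \tag{3.2}
$$
*If $|\nabla Q|\le L$, then with probability at least $1-e^{-t}$ every subspace $\Lambda$, of any dimension, satisfies*
$$
R(\Lambda)\le(1+\gamma)R_k(\Lambda)+\frac{8L(\dim\Lambda+2t)}{\gamma k}. \tag{3.3}
$$

**Proof.** Fix any $L>0$. Let $X=\nabla Q(\boldsymbol y)/\max(L,|\nabla Q(\boldsymbol y)|)$, let $X_i$ be the corresponding samples, and write $f_\Lambda=\operatorname{dist}(\cdot,\Lambda)$. Then $0\le f_\Lambda(X)\le1$ and
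$$
Lf_\Lambda(X)\le f_\Lambda(\nabla Q)\le Lf_\Lambda(X)+(|\nabla Q|-L)_+. \tag{3.4}
$$
Put $a=\gamma/(2+\gamma)$, $\lambda=a/\pi$, and
$$
Z=\sup_\Lambda\Big\{\lambda(1-a)k\,\mathbb Ef_\Lambda(X)-\lambda(1+a)\sum_if_\Lambda(X_i)-\frac{\dim\Lambda}2\Big\}.
$$
We claim that $\mathbb Ee^Z\le1$.

We symmetrize as in [11]. Let $X_i'$ be an independent second sample. Apply Jensen's inequality, and then exchange $X_i$ with $X_i'$ according to independent signs. This gives
$$
\mathbb Ee^Z\le\mathbb E\exp\sup_\Lambda\Big\{\lambda\sum_i(\sigma_i-a)f_\Lambda(X_i')+\lambda\sum_i(-\sigma_i-a)f_\Lambda(X_i)-\frac{\dim\Lambda}2\Big\}.
$$
The last supremum is at most the average of two random variables, each distributed as
$$
W=\sup_\Lambda\Big\{2\lambda\sum_i(\sigma_i-a)f_\Lambda(X_i)-\frac{\dim\Lambda}2\Big\}.
$$
By convexity, $\mathbb Ee^Z\le\mathbb Ee^W$. For $0\le f\le1$ we have $2\lambda af\ge\frac\pi2(2\lambda f)^2$. Lemma 1, applied conditionally with $x_i=2\lambda X_i$, gives $\mathbb Ee^W\le1$. This proves the claim, and therefore $\mathbb EZ\le0$ and $\mathbb P(Z>t)\le e^{-t}$.

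Since $(1+a)/(1-a)=1+\gamma$, the definition of $Z$ and (3.4) imply, for all $\Lambda$,
$$
R(\Lambda)-(1+\gamma)R_k(\Lambda)\le\frac{\pi(2+\gamma)^2}{4}\cdot\frac{L(\dim\Lambda+2Z)}{\gamma k}+\mathbb E(|\nabla Q|-L)_+.
$$
The first factor is at most $9\pi/4<8$. Taking $L$ to be a bound on the gradient proves (3.3). For (3.2), take the minimizing $L$ in (1.1) at the stated value of $s$. If that minimizer is zero, then $\omega_Q(s)=\mathbb E|\nabla Q|\ge\Delta$ and there is nothing to prove. □

**Theorem 3 (Distribution of the error).** *Suppose that (2.1) holds for all subspaces of dimension at most $n$, and let $0<\gamma\le1$. Then Algorithm 1 satisfies*
$$
\mathbb E\,e_k\le\kappa\Big[(1+\gamma)\epsilon_n+\omega_Q\Big(\frac{8n}{\gamma k}\Big)\Big]. \tag{3.5}
$$
*If $|\nabla Q|\le L$, the last term in the bracket is at most $8Ln/(\gamma k)$. In that case the excess $\delta_k=(e_k-\kappa(1+\gamma)^2\epsilon_n)_+$ also satisfies, for all $t>0$,*
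$$
\mathbb P\Big[\delta_k>\frac{\kappa L(8n+18t)}{\gamma k}\Big]\le2e^{-t},\qquad \operatorname{Var}\delta_k\le\mathbb E\delta_k^2\le\Big(\frac{\kappa L(8n+36)}{\gamma k}\Big)^2. \tag{3.6}
$$
*For standard Gaussian inputs, all of this holds with $\kappa=\sqrt{\pi/2}$.*

**Proof.** Let $U$ attain $\epsilon_n$. By the definition of $\Lambda_k$,
$$
R(\Lambda_k)\le(1+\gamma)R_k(U)+\Delta. \tag{3.7}
$$
Since $\mathbb ER_k(U)=\epsilon_n$, Theorem 2 gives, for any density,
$$
\mathbb ER(\Lambda_k)\le(1+\gamma)\epsilon_n+\omega_Q\big(8n/(\gamma k)\big). \tag{3.8}
$$
Together with (2.1), this proves (3.5).

Suppose now that $|\nabla Q|\le L$. The variable $f=\operatorname{dist}(\nabla Q,U)/L$ lies in $[0,1]$, so
$$
\mathbb Ee^{\gamma f}\le\exp\big((e^\gamma-1)\mathbb Ef\big)\le\exp\big(\gamma(1+\gamma)\mathbb Ef\big).
$$
By independence and Markov's inequality, $R_k(U)\le(1+\gamma)\epsilon_n+Lt/(\gamma k)$ with probability at least $1-e^{-t}$. Inserting this and (3.2) into (3.7) proves the tail bound.

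The tail bound means that $\delta_k\le\kappa L(8n+18\tau)/(\gamma k)$ for a nonnegative variable $\tau$ with $\mathbb P(\tau>t)\le2e^{-t}$. Then $\mathbb E\tau^2\le4$, and Minkowski's inequality completes (3.6). □

If only $\mathbb E[Q]$ is wanted, the reduced model can serve as a control variate in the usual way. This removes the error floor $\epsilon_n$. As in [18], we leave aside the cost of integration over the active subspace.

**Corollary 1 (Expected value).** *Let $\rho$ be standard Gaussian and $|\nabla Q|\le L$. Define $\widehat Q_{\boldsymbol z}$ by (1.3) with $\Lambda=\Lambda_k$, draw $k$ further independent points $\tilde{\boldsymbol y}_j\sim\rho$, and put*
$$
I_k=\int\widehat Q_{\boldsymbol z}(P_{\Lambda_k}\boldsymbol y)\rho(\boldsymbol y)\,d\boldsymbol y+\frac1k\sum_{j=1}^k\big[Q(\tilde{\boldsymbol y}_j)-\widehat Q_{\boldsymbol z}(P_{\Lambda_k}\tilde{\boldsymbol y}_j)\big].
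$$
*Then $I_k$ is an unbiased estimate of $\mathbb E[Q]$, with root-mean-square error at most $2\sqrt{L\epsilon_n/k}+4L\sqrt n/k$.*

**Proof.** The estimate is unbiased given $\Lambda_k$ and $\boldsymbol z$. Given $\Lambda_k$ alone, its variance is at most
$$
\frac1k\mathbb E|Q(\boldsymbol y)-Q(\boldsymbol y')|^2\le\frac2k\mathbb E\operatorname{dist}(\nabla Q,\Lambda_k)^2\le\frac{2L}kR(\Lambda_k),
$$
by the Gaussian Poincaré inequality on $\Lambda_k^\perp$. Now apply (3.8) with $\gamma=1$. □

**Remark 2 (Rates).** If $\nabla Q\in L^q_\rho$, then by (1.2) the sampling term in (3.5) is of order $(n/k)^{1-1/q}$ for fixed $\gamma$. This is faster than $k^{-1/2}$ whenever $q>2$. If $|\nabla Q|\le L$, optimizing $\gamma$ in (3.8) gives
$$
\mathbb ER(\Lambda_k)-\epsilon_n\le6\sqrt{\epsilon_nLn/k}+8Ln/k.
$$
The proof applies to any bounded random vector in place of $\nabla Q$. For a single subspace and unsquared distances, it therefore improves the bound of [2].

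**Remark 3 (Computing the subspace).** Step 2 of Algorithm 1 requires no PDE solves, but it is NP-hard in general [4]. Exact minimization is not essential. For bounded gradients, (3.3) certifies the output of any heuristic, and it allows the dimension to be chosen from the data.

One may also use a convex relaxation, as in [10]. Minimize $\sum_i|(I-P)\nabla Q(\boldsymbol y_i)|$ over symmetric $P$ with $0\preceq P\preceq I$ and $\operatorname{tr}P\le n$. Let $\Lambda$ be spanned by the eigenvectors of the minimizer with eigenvalue at least $1/2$. Then $\dim\Lambda\le2n$ and $\operatorname{dist}(x,\Lambda)\le2|(I-P)x|$ for all $x$. Hence $R_k(\Lambda)\le2R_k(\Lambda_k)$, and Theorem 2 gives $\mathbb ER(\Lambda)\le4\epsilon_n+\omega_Q(16n/k)$.

### 3.1 Optimality of the rate

In this subsection $\rho$ is standard Gaussian, and $c$ denotes positive absolute constants. Methods are measurable rules, possibly randomized, defined for all possible data.

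**Lemma 2 (Radial layers).** *Let $U$ be a subspace of dimension $m\ge1$, and let $L>0$ and $0<w\le1$. Choose $\varphi\in C^1(\mathbb R)$ with $\varphi(0)=0$ and $0\le\varphi'\le L$, such that $\varphi'$ vanishes outside $(\sqrt m,\sqrt m+w)$ and $\int\varphi'=Lw/2$. Put $Q_U(\boldsymbol y)=\varphi(|P_U\boldsymbol y|)$. Then $\mathbb P(\nabla Q_U\ne0)\le w$ and $\omega_{Q_U}(s)\le L\min(s,w)$. Moreover, for every $\Lambda$ the projection error of $Q_U$ satisfies*
$$
e(\Lambda)\ge\frac{Lw}{512}\Big(1-\frac{\operatorname{tr}(P_UP_\Lambda)}m\Big). \tag{3.9}
$$

**Proof.** By Stirling's formula, the density of $r=|P_U\boldsymbol y|$ at $\sqrt m$ lies between $e^{-1/6}/\sqrt\pi$ and $1/\sqrt\pi$. At $r=\sqrt m+s$ with $0\le s\le1$, its logarithmic derivative $(m-1)/r-r$ lies in $[-1-2s,0]$. The density therefore lies in $[1/16,1]$ on $[\sqrt m,\sqrt m+1]$. This proves the first two claims, and shows that $\mathbb E\varphi'(r)\ge h/16$, where $h=Lw/2$.

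Put $B=P_\Lambda P_UP_\Lambda$, $A=P_U-B$ and $\zeta=\langle\boldsymbol y,A\boldsymbol y\rangle-\operatorname{tr}A$. Since $P_\Lambda AP_\Lambda=0$, we have $\mathbb E[\zeta\mid P_\Lambda\boldsymbol y]=0$. Since $\operatorname{tr}(P_UB)=\operatorname{tr}B^2$ and $0\preceq B\preceq I$,
$$
\alpha:=\operatorname{tr}A^2=\operatorname{tr}(AP_U)=m-\operatorname{tr}B^2\ge m-\operatorname{tr}(P_UP_\Lambda).
$$
We have $\mathbb E\zeta^2=2\alpha$. Gaussian integration by parts and rotational symmetry in $U$ give
$$
\mathbb E[Q_U\zeta]=\mathbb E\langle A\boldsymbol y,\nabla Q_U\rangle=\frac\alpha m\,\mathbb E[r\varphi'(r)]\ge\frac{\alpha h}{16\sqrt m}.
$$
By the Cauchy–Schwarz inequality, $\mathbb E\operatorname{Var}(Q_U\mid P_\Lambda\boldsymbol y)\ge\alpha h^2/(512m)$. Finally, $0\le Q_U\le h$, so
$$
e(\Lambda)\ge\frac1h\mathbb E|Q_U(\boldsymbol y)-Q_U(\boldsymbol y')|^2=\frac2h\mathbb E\operatorname{Var}(Q_U\mid P_\Lambda\boldsymbol y)\ge\frac{\alpha h}{256m}.\qquad\square
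$$

Let $\omega$ be a concave nondecreasing function on $[0,\infty)$ that vanishes at $0$ and is a positive constant on $[1,\infty)$. For $0\le\epsilon\le\omega(1)$, define
$$
\mathcal Q=\{Q:\ \epsilon_n(Q)\le\epsilon,\ \omega_Q\le\omega\}.
$$
The choice $\omega(s)=L\min(s,1)$ corresponds to $|\nabla Q|\le L$. By Theorem 3 and concavity, Algorithm 1 has expected error at most $\sqrt{\pi/2}\,(2\epsilon+8\omega(n/k))$ on $\mathcal Q$. No method does better in order, even if it also sees function values and returns a much larger subspace.

**Theorem 4 (Independent samples).** *Let $\rho$ be standard Gaussian and $N\ge32nk$. Suppose that a method maps $k$ independent samples $(\boldsymbol y_i,Q(\boldsymbol y_i),\nabla Q(\boldsymbol y_i))$, with $\boldsymbol y_i\sim\rho$, to a subspace $\Lambda$ of dimension at most $N/16$. Then*
$$
\sup_{Q\in\mathcal Q}\mathbb E\,e(\Lambda)\ge c\,\big(\epsilon+\omega(n/k)\big).
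$$

**Proof.** It suffices to obtain each term separately. If $\epsilon>0$, apply Lemma 2 with $U=\mathbb R^N$, $w=1$ and $L=\epsilon$. The resulting function lies in $\mathcal Q$, and every admissible output has $e(\Lambda)\ge\frac{15}{16}\cdot\frac\epsilon{512}$.

For the second term, let $U$ be a uniformly random $n$-dimensional subspace. Take $w=\frac14\min(1,n/k)$ and $L=\omega(w)/w$. Then $\epsilon_n(Q_U)=0$. By concavity, $Q_U\in\mathcal Q$ and $Lw\ge\omega(n/k)/4$. In view of (3.9), it remains to prove that
$$
\mathbb E\operatorname{tr}(P_UP_\Lambda)\le2n/3. \tag{3.10}
$$

Let $Y$ be the span of the points $\boldsymbol y_i$, and let $U_0\subset U$ be the span of the sampled gradients. Put $U_1=U\cap U_0^\perp$ and $S=Y+U_0$, so that $\dim S\le2k$. Then
$$
\operatorname{tr}(P_UP_\Lambda)\le\dim U_0+2\|P_SP_{U_1}\|_F^2+2\|P_\Lambda P_{S^\perp}P_{U_1}\|_F^2. \tag{3.11}
$$
The first term has expectation at most $kw\le n/4$.

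For the second term, let $\theta=\|P_UP_Y\|$, so that $\mathbb E\theta^2\le\mathbb E\|P_UP_Y\|_F^2\le nk/N$. Let $u\in U_1$ be a unit vector, and let $x=v+u_0$ with $v\in Y$ and $u_0\in U_0$. Then
$$
|\langle x,u\rangle|\le\theta|v|,\qquad |x|\ge|P_{U^\perp}v|\ge\sqrt{1-\theta^2}\,|v|.
$$
Hence $|P_Su|^2\le\min\{1,\theta^2/(1-\theta^2)\}\le2\theta^2$. The second term thus has expectation at most $4n^2k/N\le n/8$.

For the third term, condition on the points $\boldsymbol y_i$ and on the random seed of the method. Write $U=OU'$, where $U'$ is uniformly random and $O$ is an independent Haar-distributed orthogonal map fixing $Y$ pointwise. Define $U_1'$ and $S'$ from $U'$ as above. We have
$$
Q_U(\boldsymbol y_i)=Q_{U'}(\boldsymbol y_i),\qquad \nabla Q_U(\boldsymbol y_i)=O\nabla Q_{U'}(\boldsymbol y_i).
$$
Therefore $S=OS'$ and $U_1=OU_1'$, and $\Lambda$ is determined by $U'$ and the restriction $O|_{S'}$. Given these two objects, $O$ acts as a uniformly random isometry from $(S')^\perp$ onto $S^\perp$. For a unit vector $u'\in U_1'$, the conditional expectation of $|P_\Lambda P_{S^\perp}Ou'|^2$ is then at most $\dim\Lambda/(N-2k)\le1/15$. Summing over an orthonormal basis of $U_1'$ bounds the expectation of the third term by $2n/15$.

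Since $\frac14+\frac18+\frac2{15}<\frac23$, this proves (3.10). □

The next result shows that choosing the sample points adaptively gains little in the worst case.

**Theorem 5 (Adaptive samples).** *Let $\rho$ be standard Gaussian, let $1\le n\le k$ and $L,\epsilon>0$, and let $N$ be sufficiently large in terms of $n$, $k$ and $L/\epsilon$. Suppose that a method evaluates $Q$ and $\nabla Q$ at $k$ adaptively chosen points and returns $\Lambda$ with $\dim\Lambda\le n$. Then there is a $Q$ with $|\nabla Q|\le L$ and $\epsilon_n(Q)\le\epsilon$ for which*
$$
\mathbb E\,e(\Lambda)\ge\frac{c\,Ln}{k\sqrt{\log4k}}.
$$

**Proof.** All $o(1)$ terms refer to $N\to\infty$ and are uniform over methods. Put $p=1/(4k)$, let $\xi$ be standard normal, and define $t$ by $\mathbb P(\xi>t)=p$. Then $2/3\le t\le\sqrt{2\log4k}$.

Let $u_1,\dots,u_n$ be independent uniform unit vectors. Choose $\tau$ so that $\mathbb P(\langle u_j,x\rangle>\tau)=p$ for unit vectors $x$, and note that $\tau\sqrt N\to t$. With $\eta=1/t$, define
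$$
\psi_j(\boldsymbol y)=(\langle u_j,\boldsymbol y\rangle-\tau|\boldsymbol y|)_+,\qquad Q=\frac L2\Big[\Big(\eta^2+\sum_j\psi_j^2\Big)^{1/2}-\eta\Big].
$$
Each $\psi_j^2$ is $C^1$ and vanishes, together with its gradient, outside the cone $K_j=\{\psi_j>0\}$. For $\boldsymbol y\neq0$ we have $\nabla Q=\frac L2\sum_jb_j(u_j-\tau\boldsymbol y/|\boldsymbol y|)$ with $\sum_jb_j^2\le1$.

Let $G$ be the event that $|\langle u_i,u_j\rangle|\le N^{-1/4}$ for all $i\ne j$. It has probability $1-o(1)$. For large $N$, on $G$ we have $|\nabla Q|\le L$ and $\epsilon_n(Q)\le L\tau\sqrt n/2\le\epsilon$.

Fix $j$, and run the method with the same seed on the function obtained by omitting $\psi_j$. The query points and the output $\Lambda^{(j)}$ of this run are independent of $u_j$. With probability at least $1-kp=3/4$, no query lies in $K_j$, and then the run on $Q$ is identical. Moreover, $\mathbb E|P_{\Lambda^{(j)}}u_j|^2\le n/N$. Hence the event
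$$
G_j=G\cap\{|P_\Lambda u_j|\le N^{-1/4}\}
$$
has probability at least $3/4-o(1)$.

Now fix the vectors $u_i$ and the output $\Lambda$, and draw $(\boldsymbol y,\boldsymbol y')$ as in §1.1. Let $A_j$ be the event that $\psi_j(\boldsymbol y)\ge2\eta$, that $\boldsymbol y\notin K_i$ for all $i\ne j$, and that $\boldsymbol y'\notin K_i$ for all $i$. These events are disjoint, and on each of them $Q(\boldsymbol y)-Q(\boldsymbol y')\ge L\eta/2$.

On $G_j$, the variable $\langle u_j,\boldsymbol y\rangle$ has covariance at most $N^{-1/4}$ in absolute value with each of the other $2n-1$ standard normal variables $\langle u_i,\boldsymbol y\rangle$, $\langle u_i,\boldsymbol y'\rangle$. Subtracting their regressions on $\langle u_j,\boldsymbol y\rangle$ changes them by $o(1)$ in probability and makes them jointly independent of it. In addition, $\tau|\boldsymbol y|$ and $\tau|\boldsymbol y'|$ tend to $t$ in probability. A union bound gives, on $G_j$,
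$$
\mathbb P(A_j)\ge(1-2np)\,\mathbb P(\xi\ge t+2/t)-o(1)\ge cp-o(1).
$$
The last step uses $2np\le1/2$, $t\ge2/3$, and the fact that the Gaussian hazard rate at $s\ge0$ is at most $s+1$. Summing over $j$, we obtain $\mathbb E[e(\Lambda)\mathbf 1_G]\ge cLnp/t$ for large $N$. Some choice of $u_1,\dots,u_n$ in $G$ attains this bound. □

## 4 Examples

### 4.1 A bounded QoI with a thin transition layer

Let $\rho$ be standard Gaussian. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $Q(\boldsymbol y)=M\psi(y^{(1)}/w)$, where $y^{(1)}$ is the first coordinate. Then $|Q|\le M$ and $Q$ has an exact one-dimensional active subspace, so the hypotheses of [18, Theorem 3] hold with any tolerance $\epsilon$.

With probability at least $1-kw$, all $k$ sampled gradients vanish. The algorithm of [18] then returns the subspace $\{0\}$, with $d_k=k$ and reduced model $Q(0)=0$. Its error in the expected value is at least $M(1/2-w)$. Letting $w\to0$ contradicts the asserted bound whenever $M/2-\epsilon>M/(k+1)$. Thus a bound on $Q$ alone cannot replace control of the gradient.

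A hypothesis on the density is also needed. Keep $w=1$, so that the gradient is bounded. Take a density with mass close to $1/2$ on each side of the slab $\{0\le y^{(1)}\le1\}$ and arbitrarily little mass inside it. The same failure occurs.

### 4.2 Comparison with the eigenvector method

Let $\rho$ be standard Gaussian, $N=2$ and $n=1$. For a given sample size $k$, put
$$
Q(\boldsymbol y)=\frac{y^{(1)}}{2\sqrt k}+\varphi(y^{(2)}),
$$
where $\varphi$ is smooth, $0\le\varphi'\le1$, $\varphi'=1$ on $[0,1/k]$, and $\varphi'=0$ outside $[-1/k,2/k]$. Then $|\nabla Q|\le2$ and $\epsilon_1\le\mathbb E\varphi'\le2/k$. Theorem 3 with $\gamma=1$ gives
$$
\mathbb E\,e_k\le26/k.
$$

Now let $v$ be a leading unit eigenvector of $H_k=\frac1k\sum_i\nabla Q(\boldsymbol y_i)\nabla Q(\boldsymbol y_i)^T$. The normal density exceeds $0.24$ on $[0,1]$. With probability at least $1-e^{-0.24}>1/5$, some sample therefore has its second coordinate in $[0,1/k]$. On this event $(H_k)_{22}\ge1/k>(H_k)_{11}$, which forces $v_1^2\le1/2$.

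For $\Lambda=\operatorname{span}\{v\}$, the first coordinate of $\boldsymbol y-\boldsymbol y'$ is then a centered Gaussian with variance $2(1-v_1^2)\ge1$. Since $\varphi$ varies by at most $3/k$,
$$
\mathbb E\,e(\operatorname{span}\{v\})\ge\frac15\Big(\frac1{\sqrt{2\pi k}}-\frac3k\Big).
$$
With the same samples and the same active dimension, the eigenvector method is worse by a factor of order at least $\sqrt k$. No sharper analysis of that method can therefore yield Theorem 3.

## 5 Conclusions

For standard Gaussian inputs with $N\ge32nk$, the optimal $L^1$ projection error from $k$ independent gradient samples is of order $\epsilon+\omega(n/k)$ on the class $\mathcal Q$. Minimizing the sum of unsquared distances attains this order with a subspace of dimension at most $n$. For gradients bounded by $L$ and $k\ge n$, the sampling term is of order $Ln/k$. This establishes the linear convergence proposed in [18] under corrected hypotheses, together with its exact dependence on the active dimension.

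The deviation inequality of Theorem 2 holds for every input density. Converting it into an error bound requires the constant $\kappa$, which we bound independently of $N$ only for strongly log-concave inputs. The benchmark $\epsilon_n$ is defined through the gradient, and it can be much larger than the best projection error for a rapidly oscillating QoI. We have not determined whether adaptive sampling can gain the factor $\sqrt{\log4k}$ that Theorem 5 leaves open.
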